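# Black-Box Sufficient Statistic Memory AMP: State Evolution for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes algorithms that reach the measurement matrix through a few matrix–vector products. This paper removes that restriction, for right-orthogonally-invariant matrices and arbitrary signals. Take any estimator, however it uses the matrix, and average it over slightly rotated and dithered copies of the data. We show that the average is the sum of two computable memory approximate message passing (MAMP) messages. One is a multiple of the signal in IID Gaussian noise, and the other is IID Gaussian in the singular basis. The number of calls needed for a given accuracy does not depend on the dimension. Optimal damping then turns every algorithm into a sufficient statistic MAMP with L-banded covariance matrices. Moreover, orthogonal/vector AMP can be started from any estimator. It follows state evolution from the point determined by that estimator's error, and no better starting point can be guaranteed. The averaging costs an arbitrarily small loss in signal-to-noise ratio.

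## I. Introduction

Consider the recovery of $x\in\mathbb R^N$ from $y=Ax+n$, where $A$ is a known $M\times N$ random matrix, $n$ is Gaussian noise, and $M$ and $N$ grow proportionally. Message passing reduces this problem to denoising, because it produces vectors that behave like $x$ plus white Gaussian noise. We show that such vectors can be extracted from any estimator by running it a few times.

### A. Background

Approximate message passing (AMP) [2] and its state evolution (SE) [3] were developed for matrices with independent and identically distributed (IID) entries. Orthogonal/vector AMP (OAMP/VAMP) [4]–[6] covers right-orthogonally-invariant matrices, including with non-separable denoisers [7]. Memory AMP (MAMP) [8] lets each local processor use all earlier messages.

A correct SE need not converge. Building on the damping of [8] and on Takeuchi's interpretation of it [9], Liu, Huang and Kurkoski [1] showed that optimal damping converts any MAMP into a sufficient statistic MAMP (SS-MAMP). Its covariance matrices are L-banded, which forces the variances to decrease.

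### B. Motivation and Related Works

The input to the construction in [1] must already be a MAMP. Its nonlinear processors cannot look at $A$. This excludes expectation propagation with full covariance updates, semidefinite relaxations, lattice reduction, networks that take $A$ as input, and the posterior mean.

The same restriction appears elsewhere in the theory.

- SE from a matrix-dependent initialization has been proved for spectral estimators, one model at a time [10]–[12].
- Reductions to AMP cover first-order iterations [13], [14]. Low-degree polynomials have been compared with AMP through their optimal error under IID priors [15], [16].
- Gaussian debiasing is known for convex regularized estimators, with Gaussian matrices [17] and, for separable penalties, with orthogonally invariant matrices [18]. For the latter matrices, [19] gives a consistent cross-validation rule for ridge regression.

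We know of no earlier Onsager correction, Gaussianity theorem or SE that applies to an arbitrary estimator.

Several of our tools are borrowed. The damping is that of [1], [8], [9]. Estimating a divergence by random probing is due to [20] and was brought to AMP in [21]; we also probe the matrix. The Gaussianity proof follows the Malliavin–Stein approach [22], and identity (17) is an analogue of the Skorokhod isometry. Infinitesimal rotations were used in Stein's method in [23].

### C. Contributions

We introduce a first-order differential operator on the orthogonal group, the *rotational divergence*. It splits every sufficiently smooth vector-valued function of a Haar matrix into two orthogonal parts. Each part is close to an IID Gaussian vector in its own basis (Theorem 1). The closeness concerns the whole vector, so non-separable denoisers can be applied to it.

For an arbitrary signal and an arbitrary estimator, this has the following consequences.

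- Both parts of the averaged estimator can be computed from black-box calls. Its mean square error (MSE) can be estimated consistently, even when $M<N$ (Theorem 2).
- Any sequence of estimators yields an SS-MAMP. Its MSE is, up to an arbitrarily small term, at most that of any bounded linear combination of the averaged estimators (Theorem 3).
- OAMP/VAMP obeys its usual SE when started from any estimator, and the initial variance is optimal (Theorem 4).

### D. Notation

For vectors, matrices and tensors, $\|\cdot\|$ is the root of the sum of squared entries. The operator norm is $\|\cdot\|_{\rm op}$, and $\langle u,w\rangle=u^{\rm T}w$. Limits are taken as $N\to\infty$, and $C$ denotes constants independent of $N$. We write $u\simeq w$ if $\|u-w\|=o_P(\sqrt N)$, and $u\perp w$ if $\langle u,w\rangle=o_P(N)$.

A map is *uniformly Lipschitz* if its Lipschitz constant is bounded in $N$ and its value at $0$ has norm $O_P(\sqrt N)$. The orthogonal polar factor is ${\rm pol}(X)=X(X^{\rm T}X)^{-1/2}$.

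## II. Preliminaries

### A. Problem Formulation

Let $y=Ax+n$, where $n\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, $\sigma>0$, and $M/N\to\delta\in(0,\infty)$. The following assumptions hold throughout.

**Assumption 1.** The signal $x$ is deterministic, or random and independent of $(A,n)$. It satisfies $\|x\|=\sqrt N+O_P(1)$.

No structure is imposed on the entries of $x$. In proofs we take $\|x\|\le2\sqrt N$, which holds with probability tending to one.

**Assumption 2.** $A=BO$, where $O$ is Haar distributed on the orthogonal group and $B$ is deterministic with $\|B\|_{\rm op}\le C$. The eigenvalue distribution of $B^{\rm T}B$ converges to a law $\mu$ with mean one.

We write $\omega$ for $(x,n)$ together with any auxiliary randomness independent of $O$.

### B. Memory AMP

A MAMP alternates linear messages $r_t$ with nonlinear messages $x_t$. Its SE rests on three properties of the errors $g_t=r_t-x$ and $f_t=x_t-x$:

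- each $g_t$ is orthogonal to $x$ and to the $f_j$;
- the $g_t$ are jointly IID Gaussian;
- the $Of_t$ are jointly IID Gaussian.

We use the following strong form of Gaussianity.

**Definition 1 (IID Gaussianity).** Let $G\in\mathbb R^{N\times k}$, with $k$ fixed and $\|G\|=O_P(\sqrt N)$. It is *asymptotically IID Gaussian* if, on an extension of the probability space, $G\simeq ZS^{1/2}$. Here $S$ is a random positive semidefinite matrix, and $Z$ has IID $\mathcal N(0,1)$ entries and is independent of $(S,\omega)$.

Necessarily $S=G^{\rm T}G/N+o_P(1)$. We allow $S$ to be random because the error of an arbitrary estimator need not concentrate.

A covariance matrix is *L-banded* if its $(i,j)$ entry is $v_{\max(i,j)}$. For Gaussian observations with such a covariance, the last one is a sufficient statistic of them all [1, Lemma 2].

The linear MMSE (LMMSE) error and the linear transfer function of OAMP/VAMP are
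$$
\ell(v)=\int\frac{\mu(d\lambda)}{\lambda/\sigma^2+1/v},\qquad \gamma_{\rm SE}(v)=\Big(\frac1{\ell(v)}-\frac1v\Big)^{-1}.\tag{1}
$$
The linear step is
$$
\gamma_v(p)=p+W_v(y-Ap),\qquad W_v\propto A^{\rm T}(vAA^{\rm T}+\sigma^2I)^{-1},\quad {\rm tr}(W_vA)=N.\tag{2}
$$
Diagonalizing $A^{\rm T}A$ gives the standard identity
$$
\frac vN\|I-W_vA\|^2+\frac{\sigma^2}N\|W_v\|^2\to\gamma_{\rm SE}(v).\tag{3}
$$

## III. Rotational Divergence and Gaussian Splitting

This section concerns functions of a Haar matrix and does not use the linear model.

### A. Rotational Divergence

Let $E_{ab}=e_ae_b^{\rm T}-e_be_a^{\rm T}$ and $\partial_{ab}u(O)=\frac{d}{ds}u(Oe^{sE_{ab}})|_{s=0}$. We write $\partial u$ and $\partial^2u$ for the arrays of all first and second derivatives of this kind.

**Definition 2 (Regular Field and Rotational Divergence).** A smooth map $u:\mathbb R^{N\times N}\to\mathbb R^N$ is a *regular field* if its ordinary derivatives satisfy
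$$\|\nabla^ju\|\le LN^{(j+1)/2},\qquad j=0,1,2,$$
at every orthogonal matrix, for a constant $L$. It may depend measurably on $\omega$. Its *rotational divergence* is the vector
$$
(\mathcal Du)_a=\frac1N\sum_{b=1}^N\partial_{ab}u_b.\tag{4}
$$

For a fixed vector $w$, we have $\mathcal Dw=0$ and $\mathcal D(O^{\rm T}w)=(1-1/N)O^{\rm T}w$. In these two examples $\mathcal D$ keeps exactly the Gaussian part, up to the factor $1-1/N$. The next theorem shows that this holds for all regular fields.

**Theorem 1 (Gaussian Splitting).** Let $u_1,\dots,u_k$ be regular fields evaluated at $O$. Put $g_l=\mathcal Du_l$ and $f_l=u_l-g_l$, and let $G=[g_1\cdots g_k]$ and $F=[f_1\cdots f_k]$. With $C$ depending only on $k$ and $L$:

(a) ${\rm E}\langle f_l,g_j\rangle^2\le CN^{3/2}$ for all $l,j$.

(b) $G$ is asymptotically IID Gaussian, with ${\rm E}\|G-ZS^{1/2}\|\le CN^{3/8}$.

(c) The same holds for $OF$.

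*Proof.* See Appendix A. ∎

Gaussian averaging produces regular fields from arbitrary functions. Let $H$ be bounded, measurable and vector-valued, and let $\Phi={\rm E}H(\cdot+\zeta)$ with $\zeta$ standard Gaussian. The derivatives of $\Phi$ are Hermite coefficients of $H$. Bessel's inequality therefore gives, in every dimension,
$$
\|\nabla^j\Phi\|\le\sqrt2\,\sup\|H\|,\qquad j=0,1,2.\tag{5}
$$

### B. Two Classes of Messages

Let $\Gamma$ be an independent $N\times N$ matrix with IID $\mathcal N(0,1)$ entries. For $0<\theta\le1/6$, define the small random rotation
$$
R_\theta={\rm pol}\big(I+\theta\Gamma/\sqrt N\big).\tag{6}
$$

**Definition 3 (Message Classes and Stability).** Let $u=u(O,\omega)$ satisfy $\|u\|=O_P(\sqrt N)$.

- $u\in\mathcal G$ if, for every $\epsilon>0$, some regular field $w$ satisfies $\limsup_N{\rm P}(\|u-\mathcal Dw\|>\epsilon\sqrt N)\le\epsilon$.
- $u\in\mathcal F$ if the same holds with $w-\mathcal Dw$ in place of $\mathcal Dw$.
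- $u$ is *stable* if, for every $\epsilon>0$,
$$\lim_{\theta\to0}\limsup_N{\rm P}\big(\|u(OR_\theta,\omega)-u(O,\omega)\|>\epsilon\sqrt N\big)=0.$$

A scalar $\alpha$ is stable if $\alpha\mathbf 1$ is stable. Normalized inner products of stable vectors are stable, and so are continuous functions of stable scalars.

The next lemma shows that $\mathcal G$ and $\mathcal F$ behave like the two kinds of MAMP errors.

**Lemma 1 (Message Rules).**

(a) If $g\in\mathcal G$ and $f\in\mathcal F$, then $g\perp f$. If $G$ and $F$ have finitely many columns, in $\mathcal G$ and $\mathcal F$ respectively, then $G$ and $OF$ are each asymptotically IID Gaussian.

(b) Every smooth $u$ satisfying
$$\|u\|\le C\sqrt N,\qquad\|\partial u\|\le CN\tag{7}$$
is stable, as is every member of $\mathcal G$ or $\mathcal F$. Both classes are closed under linear combinations with stable coefficients.

(c) If $w$ depends only on $\omega$ and $\|w\|=O_P(\sqrt N)$, then $w\in\mathcal F$ and $O^{\rm T}w\in\mathcal G$.

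(d) Let $\Lambda$ be deterministic, with $\|\Lambda\|_{\rm op}\le C$ and ${\rm tr}\,\Lambda=o(N)$. If $f\in\mathcal F$, then $O^{\rm T}\Lambda Of\in\mathcal G$.

(e) Let $G$ have columns in $\mathcal G$, with $(G^{\rm T}G/N)^{-1}=O_P(1)$. Let $\phi$ be uniformly Lipschitz, possibly depending on $\omega$. If $\phi(G)\perp g$ for each column $g$ of $G$, then $\phi(G)\in\mathcal F$.

*Proof.* See Appendix B. ∎

Rules (c) and (d) cover the linear step of a MAMP, and rule (e) covers the nonlinear step. None of them asks how its inputs were produced.

## IV. Black-Box SS-MAMP

### A. Orthogonalization of an Arbitrary Estimator

A *black box* is a measurable, possibly randomized map $\mathcal A(A,y)\in\mathbb R^N$ with $\|\mathcal A\|\le2\sqrt N$. Projecting an estimator onto this ball does not increase its error. The map may depend on $N$ in any way.

Fix $\theta$. Draw $\Gamma$ as in (6) and $z\sim\mathcal N(0,I_M)$, and make the call
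$$h=\mathcal A(AR_\theta,\;y+\theta z).$$
With the data $(A,y)$ held fixed, define
$$
m={\rm E}\,h,\qquad s=\frac{{\rm E}[(\Gamma-\Gamma^{\rm T})h]}{\theta\sqrt N},\qquad d=\frac{{\rm E}[z^{\rm T}Ah]}{\theta N},\qquad q=m-s.\tag{8}
$$
We call $m$ the *average* of $\mathcal A$. The vector $s$ plays the role of its Onsager term.

Since ${\rm E}\|\Gamma\|_{\rm op}^2\le CN$, the sample means over $K$ independent calls satisfy
$$
\tfrac1N{\rm E}\|\hat m-m\|^2+\tfrac1N{\rm E}\|\hat s-s\|^2+{\rm E}(\hat d-d)^2\le\frac C{\theta^2K}.\tag{9}
$$
Hence the results below also hold for the sample means whenever $K\to\infty$, however slowly.

**Theorem 2 (Black-Box Orthogonalization).** For every black box and every fixed $\theta$, the scalar $d$ is bounded and stable, and
$$m=s+q,\qquad s-dx\in\mathcal G,\qquad q\in\mathcal F.$$
Furthermore,
$$
\tfrac1N\|m-x\|^2=1+\tfrac1N\|m\|^2-2d-\tfrac2Ny^{\rm T}Aq+o_P(1).\tag{10}
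$$

*Proof.* Define
$$
\Phi(Y,\eta)={\rm E}\,\mathcal A\big(B\,{\rm pol}(Y+\Gamma),\,\theta(\eta+z)\big),\qquad u(X)=\Phi\Big(\frac{\sqrt NX}\theta,\frac{BXx+n}\theta\Big).
$$
The argument of $\Phi$ is affine in $X$, with Lipschitz constant at most $C\sqrt N$. By (5), $u$ is regular. Replacing $\Gamma$ by $O\Gamma$ shows that $u(O)=m$.

Put $J={\rm E}[hz^{\rm T}]/\theta$, so that $d={\rm tr}(JA)/N$. This matrix equals $\nabla_\eta\Phi/\theta$ at the same argument. Thus (5) gives $\|J\|\le C\sqrt N$ and $\|\partial J\|\le CN$. Differentiating the Gaussian density in $\Phi$ gives
$$
\partial_{ab}u=\frac{\sqrt N}\theta{\rm E}[(\Gamma_{ab}-\Gamma_{ba})h]+JAE_{ab}x.
$$
The $b$th entry of the last term is $(JA)_{ba}x_b-(JA)_{bb}x_a$. Summing over $b$,
$$\mathcal Du=s-dx+\tfrac1N(JA)^{\rm T}x.$$
The last vector has bounded norm. Therefore $s-dx\in\mathcal G$ and $q+dx\in\mathcal F$.

Next, $N\partial_{ab}d={\rm tr}((\partial_{ab}J)A)+{\rm tr}(JAE_{ab})$. Since $\|A\|\le C\sqrt N$, we get $|d|\le C$ and $\|\partial d\|\le C\sqrt N$. By Lemma 1(b), $d$ is stable. As $x\in\mathcal F$, it follows that $q\in\mathcal F$.

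Finally, Lemma 1(c),(d) gives
$$A^{\rm T}y-x=O^{\rm T}(B^{\rm T}B-I)Ox+O^{\rm T}B^{\rm T}n\in\mathcal G.$$
Lemma 1(a) now yields $\langle q,x\rangle=y^{\rm T}Aq+o_P(N)$ and $\langle s,x\rangle=Nd+o_P(N)$. These prove (10). ∎

The next lemma shows that averaging preserves performance, given any margin in the noise level.

**Lemma 2 (Cost of Averaging).** Let $\sigma_1>\sigma$. Suppose that an estimator $\mathcal A_0$ satisfies $\|\mathcal A_0-x\|^2/N\le a+o_P(1)$ at noise variance $\sigma_1^2$. For every small enough $\theta$ there is a black box, making one call to $\mathcal A_0$, whose average satisfies $\|m-x\|^2/N\le a+o_P(1)$ at noise variance $\sigma^2$.

*Proof.* See Appendix C. ∎

### B. SS-MAMP Construction

Let $\mathcal A_1,\mathcal A_2,\dots$ be black boxes, for example the iterates of an algorithm that does not converge. Let $(m_l,s_l,d_l,q_l)$ be given by (8), and put $s_0=A^{\rm T}y$ and $d_0=1$.

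Fix $\epsilon>0$. To avoid singular matrices, add independent $\mathcal N(0,\epsilon^2I)$ vectors to each $s_l$ and $q_l$, and call the results $\tilde s_l$ and $\tilde q_l$. Set
$$\tilde S_t=[\tilde s_0\cdots\tilde s_t],\qquad \mathbf d_t=[d_0\cdots d_t]^{\rm T},\qquad V_t=\tfrac1N\tilde S_t^{\rm T}\tilde S_t-\mathbf d_t\mathbf d_t^{\rm T}.$$
Let $\Pi_t$ be the orthogonal projector onto the span of $\tilde q_1,\dots,\tilde q_t$. The damped messages and their variances are
$$
r_t=v_t^\gamma\,\tilde S_tV_t^{-1}\mathbf d_t,\qquad v_t^\gamma=(\mathbf d_t^{\rm T}V_t^{-1}\mathbf d_t)^{-1},\tag{11}
$$
$$
x_t=\Pi_tA^{\rm T}y,\qquad v_t^\phi=1-\|x_t\|^2/N.\tag{12}
$$
The output is $\hat x_t=(v_t^\phi r_t+v_t^\gamma x_t)/(v_t^\gamma+v_t^\phi)$. All these quantities are computed from the data, without a prior.

**Theorem 3 (SS-MAMP from Arbitrary Algorithms).** The following hold for every fixed $t$.

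(a) $r_t-x\in\mathcal G$ and $x_t-x\in\mathcal F$. Hence the messages have the orthogonality and joint IID Gaussianity of a MAMP.

(b) The variances are nonincreasing, and the covariance matrices are L-banded. For $l\le t$,
$$
\tfrac1N\langle r_l-x,r_t-x\rangle=v_t^\gamma+o_P(1),\qquad\tfrac1N\langle x_l-x,x_t-x\rangle=v_t^\phi+o_P(1).\tag{13}
$$

(c) Uniformly over $c$ in bounded subsets of $\mathbb R^t$,
$$
\frac{\|\hat x_t-x\|^2}N=\Big(\frac1{v_t^\gamma}+\frac1{v_t^\phi}\Big)^{-1}+o_P(1)\le\frac1N\Big\|\sum_{l=1}^tc_lm_l-x\Big\|^2+2\epsilon^2\|c\|^2+o_P(1).\tag{14}
$$

*Proof.* Write the noise added to $s_l$ as $O^{\rm T}\xi_l$, with $\xi_l$ Gaussian and independent of $O$. This does not change the joint law. By Theorem 2 and Lemma 1(c), the columns of $\tilde G=\tilde S_t-x\mathbf d_t^{\rm T}$ lie in $\mathcal G$, and each $\tilde q_l$ lies in $\mathcal F$. Lemma 1(a) gives
$$V_t=\tilde G^{\rm T}\tilde G/N+o_P(1),\qquad\tilde q_l\perp A^{\rm T}y-x.$$
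With probability tending to one, $V_t$ and the normalized Gram matrix of the $\tilde q_l$ are at least $\epsilon^2I/2$. The coefficients in (11) and (12) are therefore stable, and Lemma 1(b) proves (a).

We also obtain $x_t\simeq\Pi_tx$. The second identity in (13) follows because the subspaces are nested. For the first, let $\zeta_l=v_l^\gamma V_l^{-1}\mathbf d_l$, padded with zeros. Then $r_l-x=\tilde G\zeta_l$ and
$$\zeta_l^{\rm T}V_t\zeta_t=v_t^\gamma\,\zeta_l^{\rm T}\mathbf d_t=v_t^\gamma.$$
Monotonicity holds because $\zeta_t$ minimizes $\zeta^{\rm T}V_t\zeta$ subject to $\zeta^{\rm T}\mathbf d_t=1$, and because the ranges of $\Pi_t$ increase.

The added noise keeps both variances bounded away from zero. The equality in (14) then follows from $r_t-x\perp x_t-x$. For the inequality, put $\alpha=\sum_lc_ld_l$ and write
$$
\sum_lc_l(\tilde s_l+\tilde q_l)-x=\sum_lc_l(\tilde s_l-d_lx)+\Big(\sum_lc_l\tilde q_l-(1-\alpha)x\Big).
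$$
The two terms on the right are asymptotically orthogonal. Up to $o_P(1)$, their normalized squared norms are at least $\alpha^2v_t^\gamma$ and $(1-\alpha)^2v_t^\phi$. The sum of these bounds is at least $(1/v_t^\gamma+1/v_t^\phi)^{-1}$. The normalized squared norm of the left side is the right side of (14). ∎

**Remark 1.** By (13), $\|r_t-r_l\|^2/N=v_l^\gamma-v_t^\gamma+o_P(1)$, and similarly for $x_t$. Thus the messages are Cauchy in the large-system limit whenever the variances have limits in $N$. This extends the convergence principle of [1] from MAMP to all algorithms. Also, the intervals $(r_t)_i\pm\beta\sqrt{v_t^\gamma}$ cover an asymptotic fraction ${\rm P}(|\mathcal N(0,1)|\le\beta)$ of the entries of $x$.

### C. State Evolution from an Arbitrary Estimator

Suppose that OAMP/VAMP receives an estimate with MSE $v$ that is independent of $(A,n)$. It then has LMMSE error $\ell(v)$ and produces a Gaussian message of variance $\gamma_{\rm SE}(v)$. The next theorem shows that any estimator with error below $\ell(v)$ can replace this independent estimate.

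**Theorem 4 (Arbitrary Initialization).** Let $v_1>0$ and $a<\ell(v_1)$. Suppose that an estimator $\mathcal A_0$ satisfies $\|\mathcal A_0-x\|^2/N\le a+o_P(1)$ at some noise variance $\sigma_1^2>\sigma^2$. Write $\tau_t=\gamma_{\rm SE}(v_t)$, and let $z,z_t$ denote $\mathcal N(0,I_N)$ vectors independent of $x$.

(a) From $K\to\infty$ calls to $\mathcal A_0$, one can compute $r_1$ with $r_1-x\in\mathcal G$ and $r_1\simeq x+\sqrt{\tau_1}\,z_1$.

(b) Let $\phi_t:\mathbb R^N\to\mathbb R^N$ be deterministic and uniformly Lipschitz. Suppose that, in probability,
$$
\tfrac1N{\rm E}_z\langle z,\phi_t(x+\sqrt{\tau_t}z)\rangle\to0,\qquad\tfrac1N{\rm E}_z\|\phi_t(x+\sqrt{\tau_t}z)-x\|^2\to v_{t+1}\tag{15}
$$
for constants $v_{t+1}>0$. Then the OAMP/VAMP iterates $r_{t+1}=\gamma_{v_{t+1}}(\phi_t(r_t))$ satisfy $r_t\simeq x+\sqrt{\tau_t}\,z_t$ for every fixed $t$. No further calls to $\mathcal A_0$ are made.

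(c) For every $\mu$ and every $v_1\le1$, no procedure can guarantee a variance smaller than $\tau_1$ in (a).

*Proof.* If $p\in\mathcal F$, Lemma 1(c),(d) gives
$$\gamma_v(p)-x=(I-W_vA)(p-x)+W_vn\in\mathcal G.$$
Since $O(p-x)$ is asymptotically IID Gaussian, the variance of this error is
$$\frac{\|p-x\|^2}N\cdot\frac{\|I-W_vA\|^2}N+\frac{\sigma^2}N\|W_v\|^2+o_P(1).$$
This increases with $\|p-x\|^2/N$. By (3), it tends to $\gamma_{\rm SE}(v)$ when $\|p-x\|^2/N\to v$.

(a) Choose $\epsilon$ so small that $\eta=1/(a+3\epsilon^2)-1/\ell(v_1)$ is positive. Apply Lemma 2, and then Theorem 3 with $t=1$ and $c=1$. This gives messages $r$ and $p$, with $r-x\in\mathcal G$ and $p\in\mathcal F$. Their computed variances $\tau$ and $v$ satisfy, with probability tending to one,
$$\frac1\tau+\frac1v\ge\frac1{\ell(v_1)}+\eta=\frac1{\tau_1}+\frac1{v_1}+\eta.$$
Define the stable weight $\chi=\min\{1,(1/\tau-1/\tau_1)_+/\eta\}$, and put $r'=\chi r+(1-\chi)\gamma_{v_1}(p)$.

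If $\chi>0$, then $\tau<\tau_1$. If $\chi<1$, then $v<v_1$, so $\gamma_{v_1}(p)$ has variance at most $\tau_1+o_P(1)$. Thus $r'-x$ lies in $\mathcal G$ and, by convexity, has variance at most $\tau_1+o_P(1)$. That variance is $\tau'+o_P(1)$, where $\tau'=\|r'\|^2/N-1$. Adding independent Gaussian noise of variance $(\tau_1-\tau')_+$, represented as in the proof of Theorem 3, gives $r_1$.

(b) Suppose that $r_t-x\in\mathcal G$ has variance $\tau_t+o_P(1)$. Then $r_t\simeq x+\sqrt{\tau_t}z_t$. Gaussian concentration and (15) give $\phi_t(r_t)\perp r_t-x$ and $\|\phi_t(r_t)-x\|^2/N\to v_{t+1}$. By Lemma 1(e), $\phi_t(r_t)\in\mathcal F$. The first paragraph of the proof closes the induction.

(c) Take $v<v_1$ and $x\sim\mathcal N(\sqrt{1-v}\,\mathbf 1,vI)$. The LMMSE estimator meets the hypothesis when $\sigma_1$ is close to $\sigma$, and the limiting MMSE is $\ell(v)$. From a statistic $r\simeq x+\sqrt\tau z$, linear shrinkage attains MSE $(1/\tau+1/v)^{-1}$. This cannot be below $\ell(v)$, so $\tau\ge\gamma_{\rm SE}(v)$. Now let $v\uparrow v_1$. ∎

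**Remark 2.** OAMP/VAMP may stall at a poor fixed point of its SE. By Theorem 4, any algorithm whose error enters the basin of a better fixed point can be carried to that fixed point. This holds for structured signals with non-separable denoisers.

**Remark 3.** Take $\mathcal A_0$ to be the posterior mean, for any signal law. Part (a) then says that the linear system can simulate a white Gaussian channel. The variance $\gamma_{\rm SE}(v_1)$ is the one that the replica method associates with the error $\ell(v_1)$; see [24] for that prediction and a proof for IID signals at high temperature. We do not claim that this channel retains all the information in $(A,y)$.

## V. Conclusion

The rotational divergence supplies an Onsager correction for every estimator. After a small averaging, any algorithm splits into MAMP messages, can be damped into an SS-MAMP, and can initialize OAMP/VAMP with a correct SE.

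The results are proved for real systems. The comparison with the unaveraged estimator needs a positive noise margin. Each call requires a polar decomposition and a matrix product, so the construction does not keep the low complexity of MAMP. Finally, the variances of the black-box messages are measured from the data, and SE predicts those of the later messages.

## Appendix A: Proof of Theorem 1

Condition on $\omega$. Haar invariance gives ${\rm E}\,\partial_{ab}H=0$ for smooth $H$. Together with $\partial_{ab}=-\partial_{ba}$, this implies ${\rm E}\langle\mathcal Du,w\rangle={\rm E}\langle u,\mathcal Dw\rangle$. The commutators of the matrices $E_{ab}$ give
$$
\partial_{ab}\partial_{cd}-\partial_{cd}\partial_{ab}=\delta_{bc}\partial_{ad}-\delta_{bd}\partial_{ac}-\delta_{ac}\partial_{bd}+\delta_{ad}\partial_{bc}.\tag{16}
$$

For a regular field,
$$\partial_{ab}u=\nabla u[OE_{ab}],\qquad\partial_{cd}\partial_{ab}u=\nabla^2u[OE_{cd},OE_{ab}]+\nabla u[OE_{cd}E_{ab}].$$
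The matrices $Oe_ae_b^{\rm T}$ are orthonormal, and $E_{cd}E_{ab}$ is a sum of four terms of the form $\pm\delta_{da}e_ce_b^{\rm T}$. Hence
$$\|\partial u\|\le2\|\nabla u\|,\qquad\|\partial^2u\|\le4\|\nabla^2u\|+4\sqrt N\|\nabla u\|.$$
Cauchy–Schwarz gives $\|\mathcal Du\|\le\|\partial u\|/\sqrt N$ and $\|\partial\mathcal Du\|\le\|\partial^2u\|/\sqrt N$. Thus $u_l$, $g_l$ and $f_l$ all satisfy (7).

### A. Proof of (a)

Let $u$ and $w$ satisfy (7). By (16), $\sum_a(\partial_{ab}\partial_{ad}-\partial_{ad}\partial_{ab})=-(N-2)\partial_{bd}$. Integrating by parts twice,
$$
\begin{aligned}
N^2\,{\rm E}\langle\mathcal Du,\mathcal Dw\rangle&=-{\rm E}\sum_{a,b,d}u_b\,\partial_{ab}\partial_{ad}w_d\\
&={\rm E}\sum_{a,b,d}\partial_{ad}u_b\,\partial_{ab}w_d+N(N-2)\,{\rm E}\langle u,\mathcal Dw\rangle.
\end{aligned}\tag{17}
$$
The last sum has absolute value at most $\|\partial u\|\|\partial w\|\le CN^2$. Hence $|{\rm E}\langle u-\mathcal Du,\mathcal Dw\rangle|\le C$.

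Put $\Delta=\langle f_l,g_j\rangle/N$. Then $|\Delta|\le C$ and $\|\partial\Delta\|\le C\sqrt N$. So $w=\Delta u_j$ satisfies (7), and
$$\|\mathcal Dw-\Delta g_j\|\le\|\partial\Delta\|\|u_j\|/N\le C.$$
It follows that
$$N\,{\rm E}\Delta^2={\rm E}\langle f_l,\Delta g_j\rangle\le{\rm E}\langle f_l,\mathcal Dw\rangle+C\sqrt N\le C\sqrt N,$$
which is (a).

### B. A Stein Identity

Let $\phi:\mathbb R^{N\times k}\to\mathbb R^N$ be smooth and $L_1$-Lipschitz. Suppose that, for every unit vector $e$, the Hessian of $\langle e,\phi\rangle$ has Frobenius norm at most $L_2$. Let $P_j$ be the Jacobian of $\phi$ with respect to column $j$, evaluated at $G$. We claim that, for $w$ satisfying (7),
$$
\Big|{\rm E}\langle\mathcal Dw,\phi(G)\rangle-\frac1N\sum_{j=1}^k{\rm E}\big[\langle w,g_j\rangle\,{\rm tr}P_j\big]\Big|\le C(L_1+L_2\sqrt N).\tag{18}
$$

Move $\mathcal D$ onto $\phi(G)$ and apply the chain rule. Dropping the index $j$ from $P_j$, $u_j$ and $g_j$, the contribution of column $j$ is
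$$N^{-2}\,{\rm E}\sum_{a,b,c,d}w_aP_{bc}\,\partial_{ab}\partial_{cd}u_d.$$
Exchange the two derivatives using (16). The four commutator terms are the expectations of
$$
\frac{\langle w,g\rangle{\rm tr}P}N,\quad-\frac1{N^2}\sum_{a,b,c}w_aP_{bc}\partial_{ac}u_b,\quad-\frac{\langle g,Pw\rangle}N,\quad\frac1{N^2}\sum_{a,b,c}w_aP_{bc}\partial_{bc}u_a.
$$
The first is the main term. The second and fourth are bounded by $N^{-2}\|w\|\|P\|\|\partial u\|\le CL_1$, since $\|P\|\le L_1\sqrt N$. The third is also bounded by $CL_1$.

In the remaining term, integrate $\partial_{cd}$ by parts. With $T_{bd}=\sum_c\partial_{cd}P_{bc}$, the result is
$$
-\frac1{N^2}{\rm E}\sum_{a,b,c,d}(\partial_{cd}w_a)P_{bc}\,\partial_{ab}u_d-\frac1{N^2}{\rm E}\sum_{a,b,d}w_aT_{bd}\,\partial_{ab}u_d.
$$
For fixed $(a,d)$, the first sum is a bilinear form in $P$. Its contribution is therefore at most $N^{-2}L_1\|\partial w\|\|\partial u\|\le CL_1$.

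For the second sum, the chain rule gives
$$T_{bd}=\sum_{c,i,l}\frac{\partial^2\phi_b}{\partial G_{cj}\,\partial G_{il}}\,\partial_{cd}G_{il}.$$
Testing against unit vectors in the index $b$ shows that $\sum_bT_{bd}^2\le L_2^2\sum_{c,i,l}(\partial_{cd}G_{il})^2$. Hence $\|T\|\le L_2\|\partial G\|\le CL_2N$. The contribution is at most $N^{-2}\|w\|\|T\|\|\partial u\|\le CL_2\sqrt N$. This proves (18).

### C. Proof of (b)

Let $\Xi$ be an independent $N\times N$ standard Gaussian matrix, and put $\hat G=\Xi G/\sqrt N$. Given $O$, the rows of $\hat G$ are IID Gaussian with covariance $Q=G^{\rm T}G/N$. We compare the laws of $G$ and $\hat G$.

Let $\psi_0$ be a bounded $\sqrt N$-Lipschitz function on $\mathbb R^{N\times k}$, and let $0<\epsilon\le1$. Lasry–Lions regularization [25] gives a $\sqrt N$-Lipschitz function within $\epsilon N$ of $\psi_0$ whose gradient is $\epsilon^{-1}$-Lipschitz. Convolve it with $\mathcal N(0,\epsilon^2I)$ to obtain $\psi$. Then
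$$|\psi-\psi_0|\le C\epsilon N,\qquad\|\nabla^2\psi\|_{\rm op}\le\epsilon^{-1}.$$
For a unit vector $e$, the gradient of $\langle e,\nabla\psi\rangle$ is a Gaussian average of a function bounded by $\epsilon^{-1}$. By (5), the Hessian of $\langle e,\nabla\psi\rangle$ has Frobenius norm at most $C\epsilon^{-2}$.

For $0\le s\le\pi/2$, put $U_s=\cos s\,I+\sin s\,\Xi/\sqrt N$. Let $\nabla_l\psi$ be the gradient in column $l$, and let $\Psi_{lj}$ be its Jacobian in column $j$. Both are evaluated at $U_sG$. Gaussian integration by parts, conditionally on $O$, gives
$$
\frac d{ds}{\rm E}\psi(U_sG)=-\sin s\sum_l{\rm E}\Big[\langle g_l,\nabla_l\psi\rangle-\cos s\sum_jQ_{lj}\,{\rm tr}\Psi_{lj}\Big].\tag{19}
$$
For fixed $\Xi$, apply (18) with $w=u_l$ and $\phi(\cdot)=\nabla_l\psi(U_s\,\cdot)$. Since ${\rm E}\|U_s\|_{\rm op}^2\le C$,
$$
{\rm E}\langle g_l,\nabla_l\psi\rangle=\sum_j{\rm E}\Big[\frac{\langle u_l,g_j\rangle}N\,{\rm tr}(\Psi_{lj}U_s)\Big]+O(\epsilon^{-2}\sqrt N).
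$$

Let $\Pi$ project onto the columns of $G$. Given $O$, the matrix $\Xi(I-\Pi)$ is centered and independent of $U_sG$, while $\Xi\Pi$ has rank at most $k$. Replacing $U_s$ by $\cos s\,I$ inside the trace therefore costs $O(\epsilon^{-1})$. By part (a), replacing $\langle u_l,g_j\rangle/N$ by $Q_{lj}$ then costs $O(\epsilon^{-1}N^{3/4})$. After these replacements the two terms in (19) cancel. Integrating over $s$,
$$|{\rm E}\psi_0(G)-{\rm E}\psi_0(\hat G)|\le C\big(\epsilon N+\epsilon^{-1}N^{3/4}+\epsilon^{-2}N^{1/2}\big).$$

Take $\epsilon=N^{-1/8}$. By Kantorovich duality, the 1-Wasserstein distance between the two laws is at most $CN^{3/8}$. The law of $\hat G$ is that of $ZS^{1/2}$, where $S$ is distributed as $Q$ and $Z$ is independent of $S$. An optimal coupling, which can be chosen measurably in $\omega$ [26, Corollary 5.22], proves (b).

### D. Proof of (c)

If $u$ is regular, the product rule shows that $\tilde u(X)=X^{\rm T}u(X^{\rm T})$ is regular. Also $\tilde u(O^{\rm T})=Ou(O)$.

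We have $\mathcal D=N^{-1}\sum_{a<b}E_{ab}\partial_{ab}$. This sum is unchanged if the basis $E_{ab}$ is replaced, in both factors, by $O^{\rm T}E_{ab}O$. Moving $O^{\rm T}$ to $O^{\rm T}e^{sE}$ moves $O$ to $e^{-sE}O=Oe^{-sO^{\rm T}EO}$. Using $\sum_{a<b}E_{ab}^2=-(N-1)I$, we obtain
$$(\mathcal D\tilde u)(O^{\rm T})=O\big[(1-1/N)u-\mathcal Du\big].$$
Thus $Of_l$ differs from $(\mathcal D\tilde u_l)(O^{\rm T})$ by a vector of norm $O(N^{-1/2})$. Since $O^{\rm T}$ is Haar distributed, (c) follows from (b). ∎

## Appendix B: Proof of Lemma 1

Part (a) follows from Theorem 1 by approximation. Part (c) follows from the two examples after (4), once $w$ is projected onto a ball of radius $L\sqrt N$ with $L$ large.

### A. Stability

The event $\|\Gamma\|_{\rm op}\le3\sqrt N$ fails with exponentially small probability. On this event $\|R_\theta-I\|_{\rm op}\le6\theta$. Hence $R_\theta=e^X$, where $X$ is antisymmetric and $\|X\|_{\rm op}\le10\theta$. Set $X=0$ off the event.

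The law of $X$ is invariant under orthogonal conjugation. Its entries above the diagonal are therefore uncorrelated, with second moments at most $C\theta^2/N$. If $u$ satisfies (7), integration along $Oe^{sX}$ and Haar invariance give
$${\rm E}\|u(Oe^X)-u(O)\|^2\le{\rm E}\Big\|\sum_{a<b}X_{ab}\,\partial_{ab}u(O)\Big\|^2\le C\theta^2N.$$
So $u$ is stable. This applies to $\mathcal Dw$ and $w-\mathcal Dw$ for regular $w$.

Stability passes to limits in probability, because $OR_\theta$ has the law of $O$. Thus all members of $\mathcal G$ and $\mathcal F$ are stable. Stability is also preserved by uniformly Lipschitz maps, by stable scalar factors, and by multiplication by $O$ or $O^{\rm T}$. The last case uses $\|R_\theta-I\|_{\rm op}\le6\theta$.

### B. A Membership Criterion

We show that a stable $u$ lies in $\mathcal G$ if it is orthogonal to all of $\mathcal F$, and in $\mathcal F$ if it is orthogonal to all of $\mathcal G$.

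Let $\bar u$ be the projection of $u$ onto the ball of radius $L\sqrt N$, and put
$$w(X)={\rm E}_\Gamma\,\bar u\big({\rm pol}(X+\theta\Gamma/\sqrt N)\big).$$
By (5), $w$ is regular, and $w(O)={\rm E}_\Gamma\bar u(OR_\theta)$. By stability, $\|u-w\|/\sqrt N$ is arbitrarily small in probability if $L$ is large and then $\theta$ is small.

Write $w=g+f$ as in Theorem 1. If $u\perp f$, then
$$\|f\|^2=\langle f,w\rangle+o_P(N)=\langle f,w-u\rangle+o_P(N).$$
Hence $\|u-g\|\le2\|u-w\|+o_P(\sqrt N)$, which shows that $u\in\mathcal G$. The other case is symmetric.

### C. Proof of (b), (d) and (e)

The vectors in these three parts are stable, so only orthogonality needs checking. For the linear combinations in (b), it is immediate from (a).

For (d), let $f'\in\mathcal F$. Then $[Of,Of']\simeq ZS^{1/2}$ and $Z^{\rm T}\Lambda Z=o_P(N)$. Hence $O^{\rm T}\Lambda Of\perp f'$.

For (e), let $g'\in\mathcal G$. By (a) and the Lipschitz property, we may replace $[G,g']$ by its Gaussian approximation. Conditionally on $(S,\omega)$, we can then write $g'=Gc+\xi$. Here $c=O_P(1)$, and $\xi$ is centered IID Gaussian and independent of $G$, with variance $O_P(1)$. The hypothesis gives $\phi(G)\perp Gc$, and independence gives $\phi(G)\perp\xi$. ∎

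## Appendix C: Proof of Lemma 2

Project the output of $\mathcal A_0$ onto the ball of radius $2\sqrt N$. Write $R=R_\theta$. By conjugation invariance,
$$R^{\rm T}x=\alpha x+\beta\|x\|\nu,$$
where $\beta\ge0$ and, given $x$, the vector $\nu$ is uniform on the unit sphere orthogonal to $x$. The law of $(\alpha,\beta)$ does not depend on $x$. Denote the means by $(\bar\alpha,\bar\beta)$.

The polar factor is $2$-Lipschitz in Frobenius norm on square matrices with least singular value at least $1/2$ [27]. So $\alpha$ and $\beta$ are $2\theta/\sqrt N$-Lipschitz in $\Gamma$ on the set $\|\Gamma\|_{\rm op}\le3\sqrt N$. Gaussian concentration, applied to Lipschitz extensions, gives
$$(\alpha,\beta)=(\bar\alpha,\bar\beta)+O_P(N^{-1/2}).$$
Also, $1-\bar\alpha$ and $\bar\beta$ are at most $6\theta+o(1)$.

Realize $\nu$ as the normalized projection of a standard Gaussian vector $\xi$ onto the complement of $x$. Assumption 1 then gives
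$$R^{\rm T}x=\bar\alpha x+\bar\beta\xi+\rho,\qquad\|\rho\|=O_P(1).$$

Define the black box $\mathcal A(A,y)=\mathcal A_0(A,(y+w)/\bar\alpha)$, where $w$ is fresh centered Gaussian noise with covariance
$$(\bar\alpha^2\sigma_1^2-\sigma^2-\theta^2)I-\bar\beta^2AA^{\rm T}.$$
This matrix is positive definite for small $\theta$ and large $N$. It does not depend on $O$, since $AA^{\rm T}=BB^{\rm T}$.

The call in (8) is $h=\mathcal A_0(A',y')$, where $A'=AR$ and
$$y'=A'x+\frac{\bar\beta A'\xi+n+\theta z+w}{\bar\alpha}+\frac{A'\rho}{\bar\alpha}.$$
The matrix $A'$ has the law of $A$ and is independent of $(x,R,\xi,n,z,w)$. Without the last term, $(A',y')$ is therefore exactly an instance with noise variance $\sigma_1^2$.

Fix $\epsilon>0$ and condition on $(A',x,R,\xi,z,w)$. Let $\pi$ be the conditional probability that $\|h-x\|^2/N>a+\epsilon$. Let $\pi_0$ be the same probability with $\rho$ removed. By hypothesis, ${\rm E}\pi_0\to0$. The term $A'\rho$ only shifts $n$, so Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
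$$\pi\le\exp\big(\|A'\rho\|^2/2\sigma^2\big)\sqrt{\pi_0}=o_P(1).$$
Since $\|h-x\|^2/N$ is bounded, Jensen's inequality yields
$${\rm E}\big(\|m-x\|^2/N-a\big)_+\le{\rm E}\big(\|h-x\|^2/N-a\big)_+\to0.\qquad∎$$
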